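\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\CH{\mathcal{H}}
\newcommand\CP{\mathcal{P}}
\newcommand\eps{\varepsilon}
\newcommand\dtv{d_{\mathrm{TV}}}
\newcommand\rank{\operatorname{rank}}
\newcommand\Aut{\operatorname{Aut}}
\newcommand\gen[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Cokernels and Directed Sandpile Groups with Few Random Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be the quotient of $\Z^N$ by the rows of an arbitrary integer matrix with entries bounded by $H$. We show that appending $k$ random $0/1$ rows of fixed density has asymptotically the same effect on $E$ as dividing by $k$ Haar random elements, provided that $k\neq\rank E$ and $k\geq C(\log(N\log H))^{20}$. The comparison is in total variation, at all primes at once. When the $k$th and $(k+1)$st invariant factors of $E$ agree, $k\ge C\log(N\log H)$ suffices, and this is optimal up to the constant. We also determine the asymptotic distribution of the entire sandpile group of a simple directed graph whose edges across a cut are random, of fixed density, and whose other edges are arbitrary. The sides of the cut may have any sizes $m,n$ with $(\log n)^{21}\le m\le n$. If $(m-n/2)/\sqrt n\to\infty$, the group is Cohen--Lenstra distributed whatever the other edges are, and this threshold is sharp.
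\end{abstract}
\maketitle

\section{Introduction}

The sandpile group of a directed graph $G$ with vertex set $V$ is
\[
\Gamma(G)=\Z_0^V/\gen{R_v:v\in V},\qquad R_v=\sum_{v\to w}(e_w-e_v),
\]
where $\Z_0^V$ is the lattice of integer vectors with sum zero. The vectors $R_v$ are the rows of the Laplacian.

For random graphs these groups tend to follow distributions of the kind introduced by Cohen and Lenstra \cite{CL}. The Sylow subgroups were determined by Wood \cite{W} for Erd\H{o}s--R\'enyi graphs, by Koplewitz \cite{K1} for their directed version, and by M\'esz\'aros \cite{Mes} for regular graphs. Finding the whole group is harder, because all primes must be controlled together. For $u\geq1$, consider the probability distribution
\[
\mu_u(B)=\frac1{|B|^u|\Aut B|}\prod_{i>u}\zeta(i)^{-1}
\]
on finite abelian groups. Nguyen and Wood \cite{NW} proved that $\mu_1$ is the limiting law of the sandpile group of the directed Erd\H{o}s--R\'enyi graph. They also proved that $\mu_u$ is the limiting law of the quotient of $\Z^N$ by $N+u$ random vectors whose entries are iid, polynomially bounded and not too concentrated modulo any prime.

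Less is known when a large part of the matrix is not random. The basic example is a random bipartite graph with parts of sizes $n$ and $\alpha n\le n$. Koplewitz \cite{K2} found, for undirected graphs, that the $p$-rank is large when $\alpha<1/p$. Bhargava, DePascale and Koenig \cite{BDK} found the law of the $p$-rank for directed graphs with $\alpha>1/p$. Singhal \cite{S1} then proved their conjecture on the Sylow $p$-subgroup in that range; see \cite{FKSW,S2} for the undirected model. Matrices with prescribed non-random entries are studied at a fixed prime in \cite{KLY,R}.

In the argument of \cite{BDK}, the limiting law is produced by a small fraction of the rows, which are exposed last and behave like uniform vectors modulo $p$. We show that this is a general phenomenon. The earlier rows can be arbitrary, polylogarithmically many final rows are enough, and the comparison holds over $\Z$.

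We identify a finitely generated abelian group $E$ with its completion $\prod_pE\otimes\Z_p$, which determines it. Let $\CH_k(E)$ be the quotient of this completion by the closed subgroup generated by $k$ independent Haar random elements. For finite $E$ this is the quotient by $k$ uniform elements. The computation of Friedman and Washington \cite{FW}, in the form recalled in \cite[Section 1.3]{NW}, shows that for fixed $u\ge1$,
\begin{equation}\label{eq:FW}
\CH_{N+u}(\Z^N)\longrightarrow\mu_u\quad\text{in total variation as }N\to\infty.
\end{equation}
Write $E\cong\bigoplus_{i\ge1}\Z/t_i$ with $t_{i+1}\mid t_i$. The list of \emph{invariant factors} $t_i$ starts with $\rank E$ zeros and ends with ones. Given $k$, we call a prime $p$ \emph{critical} if $t_k$ and $t_{k+1}$ have different $p$-adic valuations. Fix $0<q<1$.

\begin{theorem}\label{thm:main}
There is $C=C(q)$ with the following property. Let $N,H\geq3$, and let $E=\Z^N/\Lambda$, where $\Lambda$ is generated by vectors with entries in $[-H,H]$. Let $X_1,\dots,X_k$ be the rows of $A+B$, where $A$ is a fixed $k\times N$ integer matrix with entries in $[-H,H]$ and $B$ has iid Bernoulli$(q)$ entries. If $k\geq C\log(N\log H)$ and at most $\exp(k^{1/20})$ primes are critical, then
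\[
\dtv\big(E/\gen{X_1,\dots,X_k},\ \CH_k(E)\big)\leq C\exp(-k^{1/20}).
\]
Both hypotheses hold whenever $k\ne\rank E$ and $k\geq C(\log(N\log H))^{20}$.
\end{theorem}

The case $\Lambda=0$, $A=0$, $k=N+u$ is the theorem of Nguyen and Wood for Bernoulli entries of fixed density. Even for $\Lambda=0$, Theorem~\ref{thm:main} allows an arbitrary shift $A$ with entries as large as $\exp(e^{cN})$.

The value $k=\rank E$ must be excluded, since $\CH_k(E)$ then almost surely has torsion at infinitely many primes. The condition $k\ge C\log(N\log H)$ has the right order in both parameters, as two examples without critical primes show. First, let $E=\bigoplus_{i\le N}\Z/p_i$, where $p_i$ is the $i$th prime, and let $A=0$ and $k=\lfloor c\log N\rfloor$ with $c$ small. With high probability $B$ has a zero column, so the quotient is nontrivial, while $\CH_k(E)$ is trivial. Second, let $\Lambda=0$ and $k=N+1$. Label the first $2^k$ primes as $p_v$, $v\in\{0,1\}^k$, and make the first column of $A$ congruent to $-v$ modulo each $p_v$. This needs only $\log\log H=O(k)$, and the quotient is never trivial. A related example of Koplewitz is discussed in \cite{NW}.

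We now describe the graph model. Let $V=V_1\sqcup V_2$ with $|V_1|=n$ and $|V_2|=m$. Inside each part place an \emph{arbitrary} simple directed graph. Include each of the $2mn$ crossing edges independently with probability $q$, and call the result $G$. Let $T$ be the cokernel of the $V_1\times V_1$ block of the Laplacian, that is, the sandpile group with $V_2$ as the sink. It depends on the random edges only through the out-degrees in $V_1$.

\begin{theorem}\label{thm:cut}
Suppose $(\log n)^{21}\le m\le n$. Given $T$, let $\Gamma^*=\CH_m\big(\Z^{m-1}\oplus\CH_{m-1}(T)\big)$. Then
\[
\dtv\big((T,\Gamma(G)),\ (T,\Gamma^*)\big)\le C\exp(-cm^{1/20}),
\]
where $C,c>0$ depend only on $q$.
\end{theorem}

\begin{corollary}\label{cor:cut}
In the setting of Theorem~\ref{thm:cut}, let $n\to\infty$ and let $t_1,t_2,\dots$ be the invariant factors of $T$.
\begin{enumerate}
\item[(a)] Suppose $\P(t_{m-K}=t_{m+K})\to1$ for some $K=K(n)<m$ tending to infinity. Then $\Gamma(G)$ is within $o(1)$ in total variation of $\bigoplus_{i\geq1}\Z/(t_{m+i}\gamma_i)$, where the $\gamma_i$ are the invariant factors of a group with law $\mu_1$, independent of $T$.
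\item[(b)] If $T$ is generated by $m-K$ elements with probability tending to $1$, for some $K\to\infty$, then the law of $\Gamma(G)$ tends to $\mu_1$.
\item[(c)] If $(m-n/2)/\sqrt n\to\infty$, then the law of $\Gamma(G)$ tends to $\mu_1$ for every choice of the edges inside the parts. This fails if $(m-n/2)/\sqrt n$ is bounded above and $V_1$ spans no edges.
\end{enumerate}
\end{corollary}

Thus the bipartite graph is the worst case for the threshold. Other graphs need far fewer random vertices. If $V_1$ spans an $a\times b$ grid with edges in both directions, then $T$ is generated by $a$ elements, and (b) applies when $m-a\to\infty$. One can also leave the out-edges of almost every vertex unchanged.

\begin{corollary}\label{cor:rewire}
Take any simple directed graph on $N$ vertices and a set $W$ of $k\geq(\log N)^{21}$ vertices that can be reached from every vertex. Let $E=\Z_0^V/\gen{R_v:v\notin W}$. Form $G$ by resampling the out-edges of the vertices of $W$, including each possible edge independently with probability $q$. Then $\dtv(\Gamma(G),\CH_k(E))\le C\exp(-k^{1/20})$.
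\end{corollary}

We have not optimized the exponents. Our proofs do not cover undirected graphs or $q\to0$.

\subsection{Notation}
Random groups are considered up to isomorphism. The constants $C,c>0$ may change from line to line. They depend only on $q$, or on the parameter $\eps$ of Definition~\ref{def:pert}, and we assume throughout that dimensions are large. A character is a homomorphism to $\R/\Z$. We use without comment that a uniform $s\times r$ matrix over $\F_p$, $s\le r$, has rank less than $s$ with probability at most $2p^{s-r-1}$.

\subsection{Structure of Paper}
Section~\ref{sec:full} introduces a class of random matrices that covers all our applications. It shows that sufficiently rectangular ones have full rank modulo all primes at once.

Section~\ref{sec:rank} treats the final rows. We use Hal\'asz's level sets \cite{Hal} and the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, developed in \cite{TV} and, over finite fields, in \cite{Map,NP}. As in \cite{NW}, we follow the primes dividing a growing minor. The new step is to swap for all primes simultaneously, which loses only a factor equal to the number of primes dividing one determinant. This replaces the inverse Littlewood--Offord theory used in \cite{NW}.

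Section~\ref{sec:small} handles powers of small primes by replacing one row at a time. Lvov \cite{Lv} uses such a Lindeberg scheme for iid matrices over a finite local ring. Sections~\ref{sec:main} and~\ref{sec:graph} prove the theorems. The idea that a random modification of rank $k$ shifts the invariant factors by $k$ places appears in the Smith form algorithm of \cite{EGV}.

\section{Full rank before the final rows}\label{sec:full}

\begin{definition}\label{def:pert}
Let $0<\eps\le1$. A random matrix $M$ is \emph{$\eps$-perturbed} if $M_{ji}=M^0_{ji}+\alpha_{ji}\xi_{ji}$, where the \emph{coins} $\xi_{ji}$ are iid uniform on $\{0,1\}$ and independent of $(M^0,\alpha)$, and the $\alpha_{ji}\in\{0,1\}$ satisfy
\begin{equation}\label{eq:spread}
\E\prod_{j,i}x_{ji}^{\alpha_{ji}}\le\exp\Big(-\eps\sum_{j,i}(1-x_{ji})\Big)\qquad\text{for all }x_{ji}\in[0,1].
\end{equation}
Positions with $\alpha_{ji}=1$ are \emph{active}. Likewise, random elements $X_1,\dots,X_k$ of an abelian group are \emph{$\eps$-perturbed along} $g_1,\dots,g_n$ if $X_j=X_j^0+\sum_i\alpha_{ji}\xi_{ji}g_i$, with $\alpha$ as above and the coins independent of $(X^0,\alpha)$.
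\end{definition}

The matrix $M^0$ may depend on $\alpha$ in any way. The class is closed under transposing, taking submatrices, and appending rows of fresh coins. If some of the $g_i$ map to a basis of a vector space, then the coordinate matrix of the images of the $X_j$ is $\eps$-perturbed, since the other coins can be absorbed in $M^0$. Taking $x_{ji}=1/2$ on a set $S$ of positions and $1$ elsewhere, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\P(S\text{ has fewer than }\eps|S|/2\text{ active positions})\le e^{-\eps|S|/7}.
\end{equation}

A Bernoulli$(q)$ variable is a fair coin with probability $2\min(q,1-q)$ and a constant otherwise. So the matrix $A+B$ of Theorem~\ref{thm:main} is $\eps$-perturbed with $\eps=2\min(q,1-q)$. For Laplacians we need coins that do not affect the degrees.

\begin{lemma}\label{lem:partial}
Let $0<\beta\le1/2$ and let $b_1,\dots,b_k\in\{0,1\}^{n+1}$ be independent. Suppose each $b_j$ either has iid entries with mean in $[\beta,1-\beta]$, or is uniform among the vectors with a prescribed proportion of ones in $[\beta,1-\beta]$. Then the $k\times n$ matrix $M_{ji}=b_{j1}+\dots+b_{ji}$ is $\eps$-perturbed for some $\eps=\eps(\beta)$. The coins are independent of $(M^0,\alpha)$ and the totals $\sum_{i\le n+1}b_{ji}$ taken together.
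\end{lemma}

\begin{proof}
Mark each position independently with probability $1/2$. Call $(j,i)$ active if it is marked, $(j,i\pm1)$ are not marked, and $b_{ji}\ne b_{j,i+1}$. The active pairs $(b_{ji},b_{j,i+1})$ are disjoint. Condition on the marks, on $\alpha$, and on all entries outside the active pairs. By exchangeability, the active pairs are independently $(0,1)$ or $(1,0)$ with equal probability. Let $\xi_{ji}=b_{ji}$ at active positions, and use fresh coins elsewhere. The conditioning determines the totals and every $M_{ji}-\alpha_{ji}\xi_{ji}$.

To check \eqref{eq:spread}, split the positions into classes according to $i$ modulo $R=\lceil4/\beta\rceil$. Reveal the pairs of one class in turn, with their three marks. Before any step, at most $\beta n/2$ entries of the current vector have been revealed. So the next position is active with conditional probability at least $\frac18\cdot2(\beta/2)^2=\beta^2/16$. Keeping only the class with the largest value of $\sum(1-x_{ji})$ gives \eqref{eq:spread} with $\eps=\beta^2/(16R)$.
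\end{proof}

In the rest of this section and the next, $M$ is an $\eps$-perturbed rational matrix in one of two settings.
\begin{enumerate}
\item[(I)] The entries are $p$-integral for a given prime $p$. We put $\CP=\{p\}$ and $L=1$. Matrices over $\F_p$ are included by lifting $M^0$.
\item[(II)] There are fixed integers $D\geq\Delta\geq1$ such that $\Delta M$ has integer entries in $[-D,D]$. We let $\CP$ be the set of primes not dividing $\Delta$, and $L=R\log_2(2RD)$, where $R$ is the larger dimension of $M$.
\end{enumerate}
In both settings, a nonzero minor of $M$ is divisible by at most $L$ primes of $\CP$. The next lemma plays the role of Odlyzko's bound in \cite{BDK}.

\begin{lemma}\label{lem:rect}
Let $M$ have $r$ rows and at most $2r$ columns, and put $\gamma=\eps/10$. Outside an event of probability $Ce^{-cr}$ that depends only on $\alpha$, the following holds. For each set $J$ of at most $(1-\gamma)r$ columns,
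\[
\P(\text{the columns in $J$ are dependent modulo some }p\in\CP\mid M^0,\alpha)\le CLe^{-cr}.
\]
\end{lemma}

\begin{proof}
Put $t=\lceil r^{2/3}\rceil$, and let $I_1,I_2$ be the last two blocks of $\lfloor\gamma r/2\rfloor$ rows. By \eqref{eq:chernoff} we may assume that every $t\times t$ submatrix has at least $\eps t^2/2$ active positions, and that every column has at least $\eps\gamma r/5$ active positions in each of $I_1,I_2$. Fix $(M^0,\alpha)$ and discard the columns outside $J$. Let $M'$ be the square matrix formed by the first $|J|$ rows.

Suppose $M'$ has corank at least $t$ modulo some $p\in\CP$. Then there is a square submatrix, possibly empty, that is invertible modulo $p$, and there are $t$ further rows and columns on which its Schur complement vanishes modulo $p$. There are at most $9^r$ choices of these positions. Fix one, and fix the coins outside the $t\times t$ block. The Schur complement is then a fixed matrix plus $(\alpha_{ji}\xi_{ji})$. For each $p$, at most one choice of the active coins makes it vanish modulo $p$. Unless it vanishes over $\Q$, the prime $p$ must divide a nonzero value of one of its entries. There are at most $2t^2$ such values, each a ratio of minors, so there are at most $2t^2L$ such primes. The total probability is therefore at most
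\[
9^r(1+2t^2L)2^{-\eps t^2/2}\le CLe^{-r}.
\]
So we may assume that the kernel of $M'$ has dimension less than $t$ modulo every $p\in\CP$, and hence over $\Q$.

Work over one of these fields. Take a nonzero vector in the current kernel, and expose an unused row of $I_1$ that is active somewhere on its support. With probability at least $1/2$ this row reduces the kernel. We can make at least $\eps\gamma r/5$ trials and need fewer than $t$ successes. So the kernel survives with probability at most $Ce^{-cr}$. The same holds for $I_2$. Use $I_1$ over $\Q$ to obtain a nonzero minor of size $|J|$. Then use $I_2$ for each of the at most $L$ primes of $\CP$ dividing that minor.
\end{proof}

Let $A_w$ be the set of active positions in row $w$.

\begin{proposition}[Non-sparseness]\label{prop:sparse}
There is $\delta=\delta(\eps)\in(0,\eps/24]$ such that, if $M$ is $(r+1)\times r$ and $r_0=\lceil(1-\eps/8)r\rceil$, then the following hold with probability at least $1-CLe^{-cr}$.
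\begin{enumerate}
\item[(a)] $|A_w|\geq\eps r/2$ for every $w$.
\item[(b)] The first $r_0$ rows are independent modulo every $p\in\CP$.
\item[(c)] For every $p\in\CP$, every nonzero vector of $\F_p^r$ orthogonal to these rows has more than $\delta r$ nonzero coordinates in each $A_w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{eq:chernoff}, and (b) from Lemma~\ref{lem:rect} for the transpose. Given (a), a vector violating (c) is supported on a set $J=([r]\setminus A_w)\cup J'$ with $|J'|\le\delta r$. Here $|J|\le(1-\eps/4)r\le(1-\eps/10)r_0$. Given $\alpha$, there are at most $(r+1)\sum_{i\le\delta r}\binom ri$ such sets. Apply Lemma~\ref{lem:rect} to the first $r_0$ rows, and take $\delta$ small enough for the union bound.
\end{proof}

\section{Rank evolution}\label{sec:rank}

The goal of this section is the following proposition.

\begin{proposition}\label{prop:rank}
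Let $M$ be $\eps$-perturbed, of size $s\times r$ or $r\times s$, where $s\le r$.
\begin{enumerate}
\item[(a)] In setting (I), $M$ has rank less than $s$ modulo $p$ with probability at most $4p^{s-r-1}+Ce^{-cr}$.
\item[(b)] In setting (II), suppose $s<r$ and $P\geq1$. The probability that $M$ has rank less than $s$ modulo some $p\in\CP$ with $p>P$ is at most $CrL(P^{-1}+e^{-cr})$.
\end{enumerate}
\end{proposition}

We first introduce a concentration function. Fix elements $g_1,\dots,g_n$ of an abelian group. For a character $\chi$, a finite group $F$ of characters, and $0<\eta\le1$, put
\[
\psi(\chi)=\sum_i\big(1-\cos2\pi\chi(g_i)\big),\qquad\rho_\eta(F)=\frac1{|F|}\sum_{\chi\in F}e^{-\eta\psi(\chi)}.
\]
Let $Y_\eta=\sum_i(P_i-P_i')g_i$, where the $P_i,P_i'$ are independent Poisson variables of mean $\eta/2$. Its Fourier transform is $e^{-\eta\psi}$. So $\rho_\eta(F)$ is the probability that all of $F$ vanishes on $Y_\eta$.

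\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] If $F$ is an $\F_p$-vector space and the vectors $(\chi(g_i))_i$, $\chi\in F$, form a space of dimension at least $s$, then $\rho_\eta(F)\le e^{-\eta s/3}$.
\item[(b)] If every element of prime order in $F$ is nonzero on more than $\sigma$ of the $g_i$, then for every integer $h\geq1$,
\[
\rho_\eta(F)\le\frac1{|F|}+\frac3h\rho_{\eta/h^2}(F)+e^{-\eta\sigma/h^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For uniform $\chi\in F$, some $s$ of the values $\chi(g_i)$ are independent and uniform in $p^{-1}\Z/\Z$. Each corresponding term of $\psi$ has mean $1$. Drop the other terms and use $e^{-x}\le1-x/3$ on $[0,2]$.

(b) Let $\Theta_\lambda=\{\chi\in F:\psi(\chi)\le\lambda\}$. Since $2\psi(\chi)=\sum_i|1-e^{2\pi\sqrt{-1}\chi(g_i)}|^2$, the function $\sqrt\psi$ is subadditive. So the $h$-fold sumset of $\Theta_\lambda$ lies in $\Theta_{h^2\lambda}$. The average of $\psi$ over a subgroup of prime order exceeds $\sigma$. Hence, for $h^2\lambda\le\sigma$, the set $\Theta_{h^2\lambda}$ contains no nontrivial subgroup.

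If also $\Theta_\lambda\neq\{0\}$, it follows that the Cayley graph generated by $\Theta_\lambda$ has a point $z_j$ at each distance $j\le h$ from $0$. The translates $z_{3j}+\Theta_\lambda$ with $3j+1\le h$ are disjoint subsets of $\Theta_{h^2\lambda}$. Therefore
\[
|\Theta_\lambda|\le1+\tfrac3h|\Theta_{h^2\lambda}|\qquad(0\le\lambda\le\sigma/h^2).
\]
Insert this in $|F|\rho_\eta(F)=\int_0^\infty\eta e^{-\eta\lambda}|\Theta_\lambda|\,d\lambda$, and use $|\Theta_\lambda|\le|F|$ for larger $\lambda$.
\end{proof}

Now let $M$ be $(r+1)\times r$, with rows $X_w$. Regard $\chi\in\F_p^r$ as the character $x\mapsto(\chi\cdot x\bmod p)/p$. Write $\rho^w_\eta$ and $Y^w_\eta$ for the objects above, formed with the standard basis vectors indexed by $A_w$. Since $|\cos\pi\theta|\le\exp(-(1-\cos2\pi\theta)/4)$, every subspace $F\le\F_p^r$ satisfies
\begin{equation}\label{eq:rho}
\P(X_w\perp F\mid M^0,\alpha)\le\rho^*(F):=\max_{v\le r+1}\rho^v_{1/4}(F).
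\end{equation}
Fix an integer $h$ with $(6/h)^{\eps/5}\le1/8$, and put $\eta=1/(4h^2)$. Call $F$ \emph{heavy} if
\[
\rho^*(F)>2/|F|+2e^{-\eta\delta r}.
\]
The zero space is not heavy. Let $F_j(p)\le\F_p^r$ be the space orthogonal to the first $j$ rows.

\begin{lemma}[Swapping]\label{lem:swap}
\begin{enumerate}
\item[(a)] In setting (I), for $r_0\le j\le r$, the space $F_j(p)$ is heavy with probability at most $Ce^{-cr}$.
\item[(b)] In setting (II), the probability that $\det(X_1,\dots,X_r)\neq0$ and $F_r(p)$ is heavy for some $p\in\CP$ is at most $CLe^{-cr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (b) put $j=r$. Condition on $(M^0,\alpha)$. By Proposition~\ref{prop:sparse} we may assume that $|A_w|\geq\eps r/2$ for all $w$. We also need only consider heavy spaces $F\le\F_p^r$ whose nonzero vectors have more than $\delta r$ nonzero coordinates in each $A_w$. Fix such a pair $(p,F)$, and let $w$ attain the maximum in \eqref{eq:rho}. Lemma~\ref{lem:rho}(b) gives
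\begin{equation}\label{eq:gain}
\rho^w_\eta(F)\geq(h/6)\rho^*(F)\geq e^{-\eta\eps r/24}.
\end{equation}

Let $a=\lfloor\eps r/4\rfloor$, and let $Y_1,\dots,Y_a$ be independent copies of $Y^w_\eta$, independent of the coins. If $U\le\F_p^r$ has dimension less than $a$, the projection of $U^\perp$ to $A_w$ has dimension at least $\eps r/4$. So Lemma~\ref{lem:rho}(a) and \eqref{eq:gain} give $\P(Y_i\in U\mid Y_i\perp F)\le e^{-\eta\eps r/24}$. Let $\mathcal B$ be the event that the $Y_i$ are orthogonal to $F$ and linearly independent modulo $p$. It follows that $\P(\mathcal B)\geq\frac12\rho^w_\eta(F)^a$.

Let $\mathcal A$ be the event $F_j(p)=F$. For $S\subseteq[j]$ of size $j-a$, let $\mathcal C(w,S,p,F)$ be the event that the $Y_i$ and the rows in $S$ span $F^\perp$ modulo $p$. In case (b), we require in each of these two events that the $r$ vectors involved have nonzero determinant.

We claim that on $\mathcal A\cap\mathcal B$ some $\mathcal C(w,S,p,F)$ holds. In (a) this is the exchange lemma. In (b), work over the local ring $\Z_{(p)}$. The module $\Z_{(p)}^r/\gen{Y_1,\dots,Y_a}$ is free of rank $r-a$, and the images of $X_1,\dots,X_r$ generate a submodule of the same rank. By Nakayama's lemma, some $r-a$ of them generate that submodule. Together with the $Y_i$, these generate a module containing $X_1,\dots,X_r$, which proves the claim.

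On $\mathcal A$, the $a$ rows in $[j]\setminus S$ are also orthogonal to $F$. By independence,
\[
\P(\mathcal A)\cdot\tfrac12\rho^w_\eta(F)^a\le\sum_S\P(\mathcal C(w,S,p,F))\,\rho^*(F)^a.
\]
By \eqref{eq:gain} and the choice of $h$, we get $\P(\mathcal A)\le2\cdot8^{-r}\sum_S\P(\mathcal C(w,S,p,F))$.

Now sum over $(p,F)$. There are at most $(r+1)2^r$ pairs $(w,S)$. For fixed $(w,S,p)$, the events $\mathcal C$ are disjoint as $F$ varies. This proves (a). In (b) we have $F\neq0$, so for fixed $(w,S)$ every prime for which some $\mathcal C$ occurs divides the same nonzero determinant. The number of such primes is at most
\[
r\log_2(rD)+\sum_{i\le a}\log_2(1+\|Y_i\|_1/r).
\]
Since $\E\|Y_i\|_1\le r$, this has expectation at most $L$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
(a) Take $M$ to be $s\times r$, and append rows of coins to make it $(r+1)\times r$. By Proposition~\ref{prop:sparse}, the first $r_0$ rows are independent except with probability $Ce^{-cr}$. For $r_0\le j<s$, Lemma~\ref{lem:swap}(a) and \eqref{eq:rho} show that row $j+1$ is the first dependent row with probability at most $2p^{j-r}+Ce^{-cr}$. Sum over $j$.

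(b) Take $M$ to be $r\times s$, and append columns of coins until $s=r-1$. After renaming, $M$ is $(r+1)\times r$. For $\lfloor r/2\rfloor\le j\le r$, let $M_j$ be its upper left $j\times j$ block. Part (a), applied with a prime larger than $e^r$, shows that all $M_j$ are nonsingular over $\Q$ except with probability $Ce^{-cr}$. Each is then singular modulo at most $L$ primes of $\CP$.

Apply Lemma~\ref{lem:swap}(b) to $M_j$ with the next row attached and, if $j<r$, to the transpose of $M_j$ with the next column attached. Then apply \eqref{eq:rho} to each of these at most $L$ primes. Outside an event of probability $CrL(P^{-1}+e^{-cr})$, the following holds for every $j$ and every $p\in\CP$ with $p>P$ dividing $\det M_j$. Modulo $p$, the next row is not in the row space of $M_j$, and if $j<r$ the next column is not in its column space.

Fix $p\in\CP$ with $p>P$, and let $\kappa_j$ be the corank of $M_j$ modulo $p$. For $j<r$, if $\kappa_j>0$ then the rank rises by two, so $\kappa_{j+1}=\kappa_j-1$. If $\kappa_j=0$ then $\kappa_{j+1}\le1$. Since $\kappa_{\lfloor r/2\rfloor}\le r/2$, we get $\kappa_r\le1$. If $\kappa_r=1$, the last row raises the rank to $r$.
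\end{proof}

\section{Group evolution at small primes}\label{sec:small}

From now on $y=k^{1/20}$. In this section we compare the groups themselves at a few primes.

\begin{proposition}\label{prop:local}
Let $E$ be a finite abelian group whose order has at most $y$ distinct prime divisors, all at most $e^{2y}$. Let $X_1,\dots,X_k$ be $\eps$-perturbed along generators $g_1,\dots,g_n$ of $E$. Then
\[
\dtv\big(E/\gen{X_1,\dots,X_k},\ \CH_k(E)\big)\le Ce^{-3y^2}.
\]
\end{proposition}

Neither the number of generators nor the exponent of $E$ is restricted. The next two lemmas deal with these in turn.

\begin{lemma}\label{lem:split}
Let $E'\oplus E''$ be a finitely generated $\Z_p$-module in which every cyclic factor of $E'$ is at least as large as every cyclic factor of $E''$. Let $x_j=(x_j',x_j'')$, where the $x_j'$ are linearly independent in $E'/pE'$. Then $(E'\oplus E'')/\gen{x_j}\cong E'/\gen{x_j'}\oplus E''$.
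\end{lemma}

\begin{proof}
Assume $E''\ne0$, and let $I$ be its annihilator. Then $E'/IE'$ is free over $\Z_p/I$, and the $x_j'$ are part of a basis. So some homomorphism $\phi:E'\to E''$ sends each $x_j'$ to $x_j''$. Apply the automorphism $(x',x'')\mapsto(x',x''-\phi(x'))$.
\end{proof}

\begin{lemma}\label{lem:orbit}
Let $B$ be a finite abelian $p$-group and $b\geq1$. For all but a fraction at most $p^{-b}$ of the cosets of $p^bB$, the isomorphism type of $B/\gen x$ is constant as $x$ ranges over the coset.
\end{lemma}

\begin{proof}
Assume $p^bB\neq0$, and let $x_1$ denote the coordinate of $x$ in a largest cyclic factor. Discard the cosets with $p^b\mid x_1$. For any other $x$, each $z\in p^bB$ can be written as $x_1pz'$ with $z'\in B$. The map $v\mapsto v+v_1pz'$ is a well-defined endomorphism. It is the identity modulo $p$, so it is an automorphism, and it sends $x$ to $x+z$.
\end{proof}

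\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $U_1,\dots,U_k$ be uniform in $E$ and independent of everything else. Adding $U_j$ to $X_j$ makes that element uniform and independent of the others, and it keeps the family $\eps$-perturbed.

\emph{Step 1: fewer generators.} Let $a=\lceil y^3\rceil$. At each prime where $E$ has more than $k+a$ cyclic factors, let $E'$ consist of the largest $k+a$. By Proposition~\ref{prop:rank}(a), Lemma~\ref{lem:split} applies in both models except with total probability $Cy(2^{-a}+e^{-ck})$. The remaining factors then split off unchanged. So we may assume that $E$ can be generated by $k+a$ elements. We keep the images of the $g_i$ as our generating list.

Put $b=\lceil6y^2\rceil$ and $d=\prod_{p\mid|E|}p^b$, so that $\log d\le14y^4$. Let $\Omega$ be the group of characters of $E$ of order dividing $d$. Write $\rho_\eta(\chi)$ for $\rho_\eta(\gen\chi)$.

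\emph{Step 2: a moment bound.} We claim that for $0<\eta\le1$,
\begin{equation}\label{eq:moment}
\sum_{\chi\in\Omega}\rho_\eta(\chi)^{k-1}\le\exp(Cy^8/\eta).
\end{equation}
Let $Y_1,\dots,Y_{k-1}$ be independent copies of $Y_\eta$, and let $\Omega_Y\le\Omega$ consist of the characters that vanish on all of them. Put $s=\lceil60y^4/\eta\rceil$, so $s\geq a+1$. Fix $\chi\in\Omega$ and condition on $\chi\in\Omega_Y$. The $Y_j$ remain independent. Since $\rho_\eta(\chi)\geq1/d$, the probability of any event concerning one $Y_j$ grows by a factor of at most $d$.

For $p\mid d$, follow the space of $p$-torsion characters vanishing on $Y_1,\dots,Y_j$. It starts with dimension at most $k+a$. While its dimension is at least $s$, Lemma~\ref{lem:rho}(a) shows that the next element fails to reduce it with probability at most $de^{-\eta s/3}\le1/(2ky)$. So $|\Omega_Y|\le d^s$ with conditional probability at least $1/2$. Summing over $\chi$ gives
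\[
\tfrac12\sum_{\chi\in\Omega}\rho_\eta(\chi)^{k-1}\le\E\big[|\Omega_Y|\mathbf 1_{|\Omega_Y|\le d^s}\big]\le d^s,
\]
which proves \eqref{eq:moment}.

\emph{Step 3: sparse characters.} Call $\chi$ \emph{sparse} if some multiple of $\chi$ of prime order is nonzero on at most $\delta_1k$ of the $g_i$. We choose $\delta_1=\delta_1(\eps)>0$ so that, for any $k-1$ elements that are $\eps$-perturbed along the $g_i$,
\begin{equation}\label{eq:nosparse}
\P(\text{some sparse character vanishes on all of them})\le Ce^{-ck}.
\end{equation}
To see that this is possible, fix $p$ and choose a basis of $E/pE$ among the $g_i$. It has at most $2k$ elements. Such a character of order $p$ gives a dependence among at most $\delta_1k$ columns of the coordinate matrix. Proposition~\ref{prop:rank}(a) and a union bound give \eqref{eq:nosparse} when $\delta_1$ is small.

\emph{Step 4: the other characters.} Let $\Omega^*$ be the set of nonzero characters in $\Omega$ that are not sparse, and put $\kappa=\eps/4$. We claim that
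\begin{equation}\label{eq:fourier}
\sum_{\chi\in\Omega^*}\rho_\kappa(\chi)^{k-1}e^{-\kappa\psi(\chi)}\le Ce^{-cy^9}.
\end{equation}
By \eqref{eq:moment}, the terms with $\psi(\chi)>y^9$ contribute at most $\exp(Cy^8-\kappa y^9)$.

For the others, take $h=\lceil y^5\rceil$ and $\eta=\kappa/h^2$. Let $\chi\in\Omega^*$ have order $f$ and satisfy $\psi(\chi)\le y^9$. Then $\psi(t\chi)\le16y^9$ for $|t|\le4$. Since $\chi$ is not sparse, some multiple of it has $\psi>\delta_1k$, so $f>9$. These nine multiples are therefore distinct, and $\rho_\eta(\chi)\geq8/f$. Also $e^{-\eta\delta_1k}\le1/d\le1/f$. Lemma~\ref{lem:rho}(b) gives
\[
\rho_\kappa(\chi)\le\frac2f+\frac3h\rho_\eta(\chi)\le\frac12\rho_\eta(\chi).
\]
By \eqref{eq:moment}, these terms contribute at most $2^{1-k}\exp(Cy^{18})$. As $k=y^{20}$, this proves \eqref{eq:fourier}.

\emph{Step 5: replacing one element.} Fix $j$. Put $Z_l=X_l$ for $l<j$ and $Z_l=X_l+U_l$ for $l>j$, and let $B=E/\gen{Z_l:l\neq j}$. Given $X^0$, $\alpha$ and the $U_l$ with $l\ne j$, the elements $Z_l$ and $X_j$ are independent. The Fourier coefficient at $\chi$ of the element with index $l$ has modulus
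\[
\varphi_l(\chi)=\prod_i|\cos\pi\chi(g_i)|^{\alpha_{li}}.
\]
Since $1-|\cos\pi\theta|\geq(1-\cos2\pi\theta)/4$, condition \eqref{eq:spread} gives $\E\prod_l\varphi_l(\chi_l)\le\prod_le^{-\kappa\psi(\chi_l)}$ for any characters $\chi_1,\dots,\chi_k$. The conditional probability that $\chi(Z_l)=0$ is at most the average of $\varphi_l$ over $\gen\chi$. Hence
\begin{equation}\label{eq:joint}
\E\Big[\varphi_j(\chi)\prod_{l\ne j}\mathbf 1_{\chi(Z_l)=0}\Big]\le\rho_\kappa(\chi)^{k-1}e^{-\kappa\psi(\chi)}.
\end{equation}

Now condition also on the $Z_l$. The distance of $X_j$ from uniform in $B/dB$ is at most the sum of $\varphi_j(\chi)$ over the nonzero $\chi\in\Omega$ vanishing on every $Z_l$. By \eqref{eq:nosparse}, \eqref{eq:fourier} and \eqref{eq:joint}, the expected distance is at most $Ce^{-cy^9}$. Applying Lemma~\ref{lem:orbit} at each prime, we obtain
\[
\dtv\big(B/\gen{X_j},\ B/\gen{X_j+U_j}\big)\le Ce^{-cy^9}+y2^{-b}.
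\]
Summing over $j\le k$ and adding the error from Step 1 completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We prove a more general statement, which we need for Laplacians.

\begin{theorem}\label{thm:general}
Let $E=\Z^N/\Lambda$ be as in Theorem~\ref{thm:main}. Let $g_1,\dots,g_n$ be standard basis vectors of $\Z^N$ whose images generate $E$. Theorem~\ref{thm:main} remains true, with $C=C(\eps)$, for any $X_1,\dots,X_k\in\Z^N$ that have entries in $[-H,H]$ and are $\eps$-perturbed along $g_1,\dots,g_n$.
\end{theorem}

\begin{proof}
Put $\ell=\log(N\log H)$ and $r=\rank E$. Choose $r$ of the $g_i$ that form a basis of $E\otimes\Q$, and $N-r$ linearly independent vectors among the given generators of $\Lambda$. Let $\Delta$ be the absolute determinant of these $N$ vectors, so that $1\le\Delta\le D:=(NH)^N$. For $p\nmid\Delta$, the module $E\otimes\Z_p$ is free on the chosen $g_i$.

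If $k\neq r$, every critical prime divides $\Delta$, so there are at most $\log_2D\le e^{C\ell}$ of them. This proves the last sentence of Theorem~\ref{thm:main}. If $k=r$, all primes are critical, so the hypotheses exclude this case.

In either model, call $p$ \emph{exceptional} if the $p$-part of the quotient is not isomorphic to $\bigoplus_{i>k}\Z_p/t_i$.

\emph{One prime.} We claim that
\begin{equation}\label{eq:oneprime}
\P(p\text{ is exceptional})\le Ce^{-c_0k}+
\begin{cases}4/p&\text{if $p$ is critical},\\ 8/p^2&\text{otherwise},\end{cases}
\end{equation}
where $c_0$ is the constant $c$ of Proposition~\ref{prop:rank}. Let $E_j$ be the reduction modulo $p$ of the first $j$ cyclic factors of $E$. If the $X_i$ span $E_k$, then $p$ is not exceptional. Indeed, if $\dim E_k<k$, the $p$-part of the quotient is trivial, as required. If $\dim E_k=k$, we use Lemma~\ref{lem:split}. So Proposition~\ref{prop:rank}(a) gives \eqref{eq:oneprime} when $p$ is critical or $\dim E_k<k$.

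Otherwise, factors $k$ and $k+1$ are nontrivial and isomorphic at $p$. Except with probability $8/p^2+Ce^{-c_0k}$, the $X_i$ span $E_{k-1}$ and are independent in $E_{k+1}$. After possibly exchanging those two factors, they span $E_k$. This proves \eqref{eq:oneprime}. In the Haar model the same bound holds without the exponential term.

\emph{Large primes.} Let $M$ be the $k\times r$ matrix of coordinates of the $X_j$ in the chosen basis of $E\otimes\Q$. If $r>k$, keep only $k+1$ columns. By Cramer's rule, $M$ is in setting (II), with $L\le k^2e^{C\ell}$. A prime $p\nmid\Delta$ is not exceptional if $M$ has full rank modulo $p$. Take $P=e^{c_0k/2}$. By Proposition~\ref{prop:rank}(b) and $k\geq C\ell$, some prime $p>P$ with $p\nmid\Delta$ is exceptional with probability at most $Ce^{-ck}$.

There are at most $P+\log_2D$ other primes. By \eqref{eq:oneprime}, those larger than $e^{2y}$ contribute at most
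\[
C(P+\log_2D)e^{-c_0k}+4e^ye^{-2y}+Ce^{-2y}\le Ce^{-y}.
\]
In the Haar model we can sum over all $p>e^{2y}$ directly. So in both models no prime above $e^{2y}$ is exceptional, except with probability $Ce^{-y}$.

\emph{Small primes.} It remains to compare the joint laws at the primes up to $e^{2y}$. Put $s=\lfloor y\rfloor$, and let $S$ be a set of at most $s$ such primes. Apply Proposition~\ref{prop:local} to $E/(\prod_{p\in S}p)^\nu E$ and let $\nu\to\infty$. This shows that the laws of the $S$-parts in the two models are within $\theta=Ce^{-3y^2}$.

Let $\omega$ be a list of isomorphism types for all primes up to $e^{2y}$, with exceptional set $S_\omega$. For $S\supseteq S_\omega$, let $\mathcal E(\omega,S)$ be the event that the quotient agrees with $\omega$ on $S_\omega$ and that all primes of $S$ are exceptional. If $|S_\omega|<s$, the Bonferroni inequalities give, in either model,
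\[
\Big|\P(\omega)-\sum_{\substack{S\supseteq S_\omega\\|S|<s}}(-1)^{|S\setminus S_\omega|}\P(\mathcal E(\omega,S))\Big|\le\sum_{\substack{S\supseteq S_\omega\\|S|=s}}\P(\mathcal E(\omega,S)).
\]
For fixed $S$ and $S_\omega$, these events are disjoint as $\omega$ varies, and they depend only on the $S$-part.

In the Haar model the primes are independent, and the expected number of exceptional ones is $\lambda\le\sum_{p\le e^{2y}}4/p\le C\log y$. So in both models the expected number of $s$-sets of exceptional primes is at most $\lambda^s/s!+e^{2ys}\theta$. This also bounds the total mass of the $\omega$ with $|S_\omega|\geq s$. Summing over $\omega$, the distance between the two joint laws is at most
\[
Cs\,2^se^{2ys}\theta+C(2\lambda)^s/s!\le Ce^{-y}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cut} and the corollaries}\label{sec:graph}

Number a set of vertices $1,\dots,n$ and put $g_i=e_i-e_{i+1}$. If $b\in\{0,1\}^n$ has partial sums $s_i$, then
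\begin{equation}\label{eq:abel}
\sum_{i\le n}b_i(e_i-e_w)=\sum_{i<n}s_ig_i+s_n(e_n-e_w).
\end{equation}
So, by Lemma~\ref{lem:partial}, the Laplacian rows of vertices that send independent random edges to this set, and whose other out-edges are fixed, are $\eps$-perturbed along $g_1,\dots,g_{n-1}$.

\begin{proof}[Proof of Corollary~\ref{cor:rewire}]
Use \eqref{eq:abel} with the set of all vertices, noting that a loop contributes nothing. The $g_i$ are a basis of $\Z_0^V$ in which all rows have entries at most $2N$ in absolute value. By the matrix-tree theorem, the block of the Laplacian indexed by $V\setminus W$ is nonsingular. So $\rank E=k-1$, and Theorem~\ref{thm:general} applies.
\end{proof}

We turn to the graph of Theorem~\ref{thm:cut}, with $V_1=[n]$. We use the basis of $\Z_0^V$ formed by $g_1,\dots,g_{n-1}$ and the $e_n-e_w$, $w\in V_2$. Each use of Theorem~\ref{thm:general} below has $N,H\le4n$ and $k\geq\lfloor m/4\rfloor$. Since $m\geq(\log n)^{21}$, its numerical hypotheses hold as soon as $k\ne\rank E$. We call an event \emph{likely} if it fails with probability at most $C\exp(-cm^{1/20})$.

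\begin{lemma}\label{lem:diag}
Let $Q$ be a principal $s\times s$ block of the Laplacian, with $s\geq\lfloor m/4\rfloor$ and all indices in one part. Its corank modulo $2$ is stochastically dominated by $\mathrm{Bin}(s,\frac12+e^{-cm})$. It is likely that its corank is at most $0.4s$ modulo every odd prime.
\end{lemma}

\begin{proof}
The off-diagonal entries are fixed. The diagonal entries are independent and, up to sign and shift, binomial with at least $m$ trials. Each has a given parity with probability at most $\frac12+e^{-cm}$. Such a binomial variable is within $o(1)$ of its unit translate in total variation. So it has a given residue modulo an odd prime with probability at most $0.35$.

Expose the leading principal blocks in turn. The corank modulo $p$ rises by at most one at each step. If the current block is $Q'$, it rises only when the new row and column have the form $u^{\mathsf T}Q'$ and $Q'v$, and the new diagonal entry is $u^{\mathsf T}Q'v$. This residue does not depend on the choice of $u,v$. This proves the first claim. A Chernoff bound gives the second for all odd $p\le(4n)^3$.

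It is likely that every vertex has a crossing out-edge. Then $Q$ is strictly diagonally dominant, so $0<|\det Q|\le(4n)^s$. Hence the corank is at most $s/3$ for all $p>(4n)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For $W\subseteq V_2$, put $E_W=\Z_0^V/\gen{R_v:v\in V_1\cup W}$. In standard coordinates, write the rows indexed by $V_1$ as $(Q\mid A)$. Then $T\cong\Z^n/Q\Z^n$, and $A$ is an $n\times m$ Bernoulli matrix.

\emph{Step 1: the rows of $V_1$.} Let $\beta=\frac12\min(q,1-q)$. It is likely that all row sums of $A$ lie in $[\beta m,(1-\beta)m]$. Condition on these sums. This fixes $Q$, which is nonsingular. A matrix and its transpose have the same Smith form, so
\[
E_\emptyset\cong\Z^{m-1}\oplus T',\qquad T'=\Z^n/(Q\Z^n+A\Z^m).
\]
The sum of all columns of $A$ lies in $Q\Z^n$. So $T'$ is the quotient of $T$ by the first $m-1$ partial sums of these columns. The rows of $A$ are independent and uniform given their sums. By Lemma~\ref{lem:partial}, transposed, the partial sums are $\eps$-perturbed along the standard basis of $\Z^n$. Theorem~\ref{thm:general} gives
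\begin{equation}\label{eq:step1}
\dtv\big((T,T'),\ (T,\CH_{m-1}(T))\big)\le C\exp(-cm^{1/20}).
\end{equation}
We now drop this conditioning.

\emph{Step 2: generation.} Fix $W\subseteq V_2$ of size $s=\lfloor m/4\rfloor$. We claim it is likely that $g_1,\dots,g_{n-1}$ generate $E_W$. Deleting the $V_1$-coordinates identifies $E_W/\gen{g_i}$ with the quotient of $B$ by the rows of $A$, where $B$ is $\Z^{V_2}$ modulo the truncated rows of $W$. By Lemma~\ref{lem:diag}, it is likely that these truncated rows have rank at least $0.4s$ modulo every prime. Then $B$ is generated by at most $m-0.4s$ elements, and $\CH_m(B)$ is trivial except with probability $Ce^{-cm}$. The rows of $A$ are independent of $B$, so Theorem~\ref{thm:main}, applied to $m$ of them, proves the claim.

\emph{Step 3: the rows of $W$ create no torsion.} Take $W'\subseteq V_2\setminus W$ of size $s$, and condition on the rows of $V_1\cup W'$. By Step 2 we may assume that the $g_i$ generate $E_{W'}$. This group has rank at least $s+m/3$. Except with probability $Ce^{-cm}$, therefore, $s$ Haar elements project to part of a basis of the completion of its free part. Dividing by them then lowers the rank by $s$ and leaves the torsion unchanged. By Theorem~\ref{thm:general}, it is likely that dividing by the rows of $W$ has the same effect.

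When elements project to independent vectors in the free part, dividing by them multiplies the order of the torsion by the index of their span in its saturation. So the rows of $W$ project to part of a basis of the free part of $E_{W'}$. Hence some homomorphism $E_\emptyset\to E_{W'}\to\Z^s$ sends them to the standard basis. They thus span a free direct summand of $E_\emptyset$, and
\[
E_W\cong\Z^{m-s-1}\oplus T'.
\]

\emph{Step 4: the final rows.} Condition on the rows of $V_1\cup W$, which determine $T$ and $T'$. It is likely that $E_W$ has the form just displayed and is generated by the $g_i$. By Theorem~\ref{thm:general}, its quotient $\Gamma(G)$ by the remaining $m-s$ rows is then within $C\exp(-cm^{1/20})$ of $\CH_{m-s}(\Z^{m-s-1}\oplus T')$. This is within $Ce^{-cm}$ of $\CH_m(\Z^{m-1}\oplus T')$, because the first $s$ Haar elements split off as in Step 3. Together with \eqref{eq:step1}, this proves the theorem.
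\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
(a) Fix a finite $T$ with $t_{m-K}=t_{m+K}=\tau$. Except with probability $C2^{-K}$, a family of $m-1$ uniform elements spans the first $m-K$ factors modulo every prime, and is independent in the first $m+K$ factors modulo every $p\mid\tau$. At each prime we may permute the equal factors so that the family spans the first $m-1$. Lemma~\ref{lem:split} then gives
\[
\CH_{m-1}(T)\cong T':=\bigoplus_{i\geq m}\Z/t_i.
\]

Let $E$ be the completion of $\Z^{m-1}\oplus T'$. Let $U$ be the closed subgroup generated by $m$ Haar elements, so that $\Gamma^*=E/U$. Except with probability $C2^{-K}$, these elements are independent in the first $m+K$ factors of $E$ modulo every $p\mid\tau$. Those factors form $(\Z/\tau)^{m+K}$ in $E/\tau E$. It follows that $U\cap\tau E=\tau U$, and, using Lemma~\ref{lem:split},
\[
\Gamma^*/\tau\Gamma^*\cong\bigoplus_{i\geq1}\Z/t_{m+i},\qquad\tau\Gamma^*\cong\tau E/\tau U.
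\]
Since $\tau T'=0$, the group $\tau E/\tau U$ has the law of $\CH_m(\Z^{m-1})$, whatever $T$ is. This law tends to $\mu_1$ by \eqref{eq:FW}. Finally, if $\Gamma^*$ has invariant factors $s_i$, then the two displayed groups have invariant factors $\gcd(s_i,\tau)$ and $s_i/\gcd(s_i,\tau)$. Multiplying them and applying Theorem~\ref{thm:cut} gives (a).

(b) This is the case $\tau=1$ of (a), with $K-1$ in place of $K$.

(c) By Lemma~\ref{lem:diag} with $s=n$, for any $f(n)\to\infty$ the group $T$ is generated by at most $n/2+f(n)\sqrt n$ elements with probability tending to $1$. So (b) gives the first claim.

The second is Koplewitz's obstruction \cite{K2}. Suppose $V_1$ spans no edges, and let $n_2$ be the number of its vertices of even out-degree. Modulo $2$, their rows lie in the space of zero-sum vectors supported on $V_2$, which has dimension $m-1$. So the $2$-rank of $\Gamma(G)$ is at least $n_2-m$. If $m\le n/2+O(\sqrt n)$, the central limit theorem shows that this exceeds $\sqrt n$ with probability bounded away from zero.
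\end{proof}

\end{document}
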